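# Distribution-free estimation of distribution functions and their jumps under measurement error: a threshold at order one half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $X=Y+Z$, where the error $Z$ has a known distribution and is ordinary smooth of order $\rho$. We ask whether (i) $F_Y(x)$, (ii) interval probabilities and (iii) jumps of $F_Y$ can be estimated with a risk bound that does not depend on $F_Y$, and we determine exactly the orders at which this can happen. For every $\rho<1/2$ and every bounded interval, there is an error of order $\rho$ under which all distribution functions on that interval have a common bounded, unbiased estimator satisfying a Dvoretzky–Kiefer–Wolfowitz inequality. Under the same error, the rate $n^{-1/3}$ is attainable with no restriction at all on $F_Y$. At $\rho=1/2$, whatever the error, no estimator of (i) or (ii) improves on a constant guess in the worst case, yet there are errors under which (iii) is uniformly estimable at rate $n^{-1/2}$. For $\rho>1/2$ none of the three is uniformly estimable. The favorable errors have no atoms and are arbitrarily small perturbations of Gamma errors.

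**Keywords and phrases.** Deconvolution; Dvoretzky–Kiefer–Wolfowitz inequality; jump estimation; ordinary-smooth errors; singular measures.

**MSC 2020**: Primary 62G05, 60E10; secondary 62G20, 42A38.

## 1. Introduction

Suppose a random sample $X_1,\dots,X_n$ is drawn from $X=Y+Z$, where $Y$ has unknown distribution function $F_Y$ and the independent error $Z$ has a known distribution. Mynbaev, Martins-Filho and Brown (2026) estimate three functionals in this model: the value $F_Y(x)$, the interval probability $F_Y(x,y):=F_Y(y)-F_Y(x)$, and the jump $p_x:=P(Y=x)$. Their estimators are consistent without structural assumptions on $F_Y$. Their risk bounds, however, depend on $F_Y$ through its behavior near the evaluation points.

Without measurement error no such dependence is needed. The empirical distribution function is unbiased and satisfies the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality with the same constants for every distribution (Dvoretzky et al., 1956; Massart, 1990). Can a distribution-free guarantee survive an ordinary-smooth error, one whose characteristic function decays like $|t|^{-\rho}$? And is the answer the same for the three functionals?

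The uniform rates known to us for such errors all restrict the local behavior of $F_Y$. Hall and Lahiri (2008) and Dattner et al. (2011) obtain the rate $n^{-1/2}$ when $\rho<1/2$, the latter over Sobolev balls of latent densities with index above $1/2-\rho$. Söhl and Trabs (2012) prove a Donsker theorem for $\rho<1/2$, assuming a bounded latent density and a moment condition. For jumps, van Es et al. (2008) and Gugushvili et al. (2011) assume one atom and a smooth remainder. Kaiser (2025) allows arbitrary distributions, but studies deterministic approximation. Errors with an atom (Hesse, 1995) can make deconvolution well posed, but they are not ordinary smooth.

We answer both questions. The table gives the distribution-free rates that suitable errors of order $\rho$ permit. "None" means that, for every error of that order and every $n$, no estimator has smaller worst-case mean squared error (MSE) than the constant $1/2$.

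| Target | $\rho<1/2$ | $\rho=1/2$ | $\rho>1/2$ |
|---|---|---|---|
| $F_Y(x)$ and $F_Y(x,y)$, $Y$ in a given bounded interval | $n^{-1/2}$, with DKW | none | none |
| $F_Y(x)$ and $F_Y(x,y)$, $Y$ unrestricted | $n^{-1/3}$ | none | none |
| $p_x$, $Y$ unrestricted | $n^{-1/2}$ | $n^{-1/2}$ | none |

The positive entries are the main contribution. They are existence results, and the errors involved necessarily have a singular component. To control Fourier transforms we use known techniques: random Cantor measures (Salem, 1951; Łaba and Pramanik, 2009; Shmerkin and Suomala, 2018) and, at $\rho=1/2$, the spreading of a perturbation over many frequency bands (Ivashev-Musatov, 1957; Körner, 1977). The new ingredient is a family of such measures whose convolutions with bounded kernels reproduce a unit step up to a Hölder remainder, together with a uniform bound on the associated empirical process.

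Section 2 shows what a favorable error must look like and states the key lemma. Section 3 presents the estimators and the main theorems. Section 4 concludes. Appendix A contains the proofs.

**Notation.** We write $\chi_S$ for the indicator of $S$, and $\chi:=\chi_{(-\infty,0]}$. The Fourier transform is $(\mathcal F\nu)(t):=\int e^{\mathrm itz}\nu(dz)$, and $\Phi_Z:=\mathcal FF_Z$. Convolution is denoted by $\star$. We set
$$T_\nu g(y):=\int g(y+z)\,\nu(dz),\qquad T_Zg(y):=E\,g(y+Z).$$
The Hölder seminorm of order $\eta$ is $[\,\cdot\,]_\eta$. For i.i.d. $V_i$, $\mathbb G_n\,g(V):=n^{-1/2}\sum_i(g(V_i)-Eg(V))$. Probability spaces are complete, so suprema of Borel functions over a real parameter are measurable.

$\mathcal P$ is the class of all distributions on $\mathbb R$, and $\mathcal P_L$ the class of those on $[0,L]$. $\mathcal R_n(\vartheta;\mathcal Q)$ is the minimax MSE for a functional $\vartheta$ over $F_Y\in\mathcal Q$. Positive constants $c,C$ may depend on the error distribution and on $L$, but never on $n$ or $F_Y$.

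## 2. Motivation for the construction

We use the ordinary-smoothness and identifiability conditions of Mynbaev et al. (2026).

**Assumption 1** (Error of order $\rho>0$). *$\Phi_Z(t)\ne0$ for all $t$, and $|\Phi_Z(t)|\asymp|t|^{-\rho}$ as $|t|\to\infty$.*

By Wiener's lemma such an error has no atoms. The first theorem identifies two obstructions to distribution-free estimation. The density case is a standard two-point argument.

**Theorem 1.** *Let $0<x<y<L$.*

*(a) If $Z$ has a density, or if $\int_0^T|\Phi_Z(t)|^2dt=o((\log T)^2)$, then for every $n$*
$$\mathcal R_n(F_Y(x);\mathcal P_L)=\mathcal R_n(F_Y(x,y);\mathcal P_L)=1/4 .$$
*This remains true if $F_Y$ is required to be continuous.*

*(b) If $Z$ has a density, then $\mathcal R_n(p_x;\mathcal P_L)=1/4$ for every $n$.*

Part (a) covers every error of order $\rho\ge1/2$. Part (b) covers every error of order $\rho>1/2$, since $\Phi_Z$ is then square integrable. Both cover super-smooth errors.

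A favorable error must therefore reveal, at arbitrarily small distances, on which side of $x$ the variable $Y$ lies. Check digits can do this. Suppose that binary digits $m+1,\dots,m'$ of $Z$ are a known, irregular function of the first $m$ digits. Adding a number $y$ with $2^{-m'}\ll y\ll2^{-m}$ usually preserves the first $m$ digits, and it displaces the check digits by an amount that reveals $y$. A much larger $y$ changes the first $m$ digits, and the displacement then looks like noise.

Check digits must be rare if the characteristic function is to decay almost as fast as $|t|^{-1/2}$. We therefore share the scales among several measures. This leads to the following lemma.

**Lemma 1.** *For each $\eta\in(0,1/2)$ there are an integer $J$, probability measures $\nu_0,\dots,\nu_{J-1}$ on $[0,1)$, and Borel functions $G_0,\dots,G_{J-1}$ with $|G_j|\le4$, such that:*

*(a) $|(\mathcal F\nu_j)(t)|\le C(1+|t|)^{-\eta}$.*

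*(b) The function $f:=\chi-\sum_jT_{\nu_j}G_j$ and the functions $T_{\nu_{j'}}G_j$, $j'\neq j$, are bounded and $\eta$-Hölder on $\mathbb R$.*

*(c) For i.i.d. copies of any $(Y,\xi,\zeta)$ with $Y\in[0,L]$, $\xi\in\{0,1\}$, and $\zeta\sim\nu_j$ independent of $(Y,\xi)$,*
$$E\sup_{x\in[0,L]}\big|\mathbb G_n\,\xi\,G_j(Y-x+\zeta)\big|\le C .$$

Part (b) holds at every point. The kernels $G_j$ thus account for the entire discontinuity of $\chi$, and the remainder $f$ is smooth enough for ordinary deconvolution.

## 3. Distribution-free deconvolution estimators

Let $\gamma$ be the Gamma distribution with shape $\rho$ and scale one, whose characteristic function is $\Phi_\gamma(t)=(1-\mathrm it)^{-\rho}$.

### 3.1 Estimation of $F_Y(x)$

Fix $0<\rho<\eta<1/2$ and $L>0$, take the objects of Lemma 1, and put $d_j:=(j+1)(L+1)$. Define the error by
$$Z=\begin{cases}Z_0\sim\gamma,&\text{with probability }1-\varepsilon,\\ \zeta_j-d_j,\quad\zeta_j\sim\nu_j,&\text{with probability }\varepsilon/J,\quad j=0,\dots,J-1.\end{cases}\tag{1}$$
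By Lemma 1(a), for all sufficiently small $\varepsilon>0$,
$$\Phi_Z=(1-\varepsilon)\Phi_\gamma\,(1+r),\qquad |r(t)|\le\tfrac12(1+|t|)^{\rho-\eta}.\tag{2}$$
Fix any such $\varepsilon$. Then $Z$ is an error of order $\rho$.

We first consider $Y\in[0,L]$. The remainder $f$ is deconvolved by the tempered form of Marchaud's fractional derivative (see Samko et al., 1993),
$$Df(u):=f(u)+\frac{\rho}{\Gamma(1-\rho)}\int_0^\infty\big(f(u)-f(u+v)\big)e^{-v}v^{-1-\rho}\,dv .$$
For $x\in[0,L]$ define $\widehat F_Y(x):=n^{-1}\sum_iK(X_i,x)$, where
$$K(u,x):=\frac{\chi_{[0,\infty)}(u)}{1-\varepsilon}Df(u-x)+\frac J\varepsilon\sum_{j=0}^{J-1}\chi_{[0,L+1)}(u+d_j)\,G_j(u+d_j-x).$$
Set $\widehat F_Y=0$ to the left of $[0,L]$ and $\widehat F_Y=1$ to the right. The estimator has no bandwidth.

**Theorem 2.** *Under the error (1), the kernel $K$ is bounded. There is $c>0$ such that, for every $F_Y\in\mathcal P_L$ and every $n$, we have $E\widehat F_Y(x)=F_Y(x)$ for all $x\in\mathbb R$, and*
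$$P\Big(\sqrt n\,\sup_{x\in\mathbb R}|\widehat F_Y(x)-F_Y(x)|>t\Big)\le2e^{-ct^2},\qquad t>0 .$$

**Remark 1.** The error (1) is within $\varepsilon$ of $\gamma$ in total variation, and $\Phi_Z(t)/\Phi_\gamma(t)\to1-\varepsilon$ as $|t|\to\infty$. Nevertheless, the minimax MSE over $\mathcal P_L$ equals $1/4$ under $\gamma$ and is $O(1/n)$ under (1). The improvement comes from a component that is asymptotically negligible in $\Phi_Z$.

We now remove the support restriction. Let $H(t):=(1-t^2)^4\chi_{[-1,1]}(t)$, the regularization kernel used in the simulations of Mynbaev et al. (2026). For $h\in(0,1]$ put $W_h:=\mathcal F^{-1}[H(h\,\cdot)]$ and
$$K_h(u):=\frac12-\frac1\pi\int_0^\infty\operatorname{Im}\Big(\frac{e^{\mathrm itu}}{\Phi_Z(t)}\Big)H(ht)\frac{dt}t,\qquad G(u):=\frac J\varepsilon\sum_jG_j(u+d_j).$$
Here $K_h$ is a smoothed version of the inversion kernel of Dattner et al. (2011). We correct it with the high-frequency part of $G$:
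$$\widehat F_{Y,h}(x):=\frac1n\sum_{i=1}^n\big(K_h+G-G\star W_h\big)(X_i-x).$$

**Theorem 3.** *Suppose the error is (1).*

*(a) For every $F_Y\in\mathcal P$ and $x\in\mathbb R$,*
$$|E\widehat F_{Y,h}(x)-F_Y(x)|\le Ch^\rho,\qquad V(\widehat F_{Y,h}(x))\le \frac{C}{nh^{\rho}} .$$
*Hence $h=n^{-1/(3\rho)}$ gives $\mathcal R_n(F_Y(x);\mathcal P)\le Cn^{-2/3}$.*

*(b) With $\tau:=1/2-\eta$, for all large $n$,*
$$\mathcal R_n(F_Y(x);\mathcal P)\ge c\,n^{-2(\rho+\tau)/(3\rho+2\tau)} .$$

**Remark 2.** The exponent $2(\rho+\tau)/(3\rho+2\tau)$ is below one, so bounded support cannot be dropped from Theorem 2. It tends to $2/3$ as $\eta\uparrow1/2$. Thus, for every $\rho<1/2$, the error can be chosen so that the rate in (a) is minimax up to an arbitrarily small power of $n$.

### 3.2 Estimation of $F_Y(x,y)$

The estimator $\widehat F_Y$ need not be monotone. Define the distribution function
$$\widetilde F_Y(x):=\inf_{u\in\mathbb Q,\,u>x}\min\{1,\max\{0,\widehat F_Y(u)\}\},$$
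and let $\widetilde P$ be the associated probability measure.

**Corollary 1.** *Under the error (1), for every $F_Y\in\mathcal P_L$ and $t>0$,*
$$P\Big(\sqrt n\,\sup_I|\widetilde P(I)-P(Y\in I)|>2t\Big)\le2e^{-ct^2},$$
*where $I$ ranges over all intervals, including single points. For fixed $x<y$, the bounds on $\mathcal R_n(\,\cdot\,;\mathcal P)$ in Theorem 3 also hold for $F_Y(x,y)$.*

In particular, all jumps of a bounded $Y$ are estimated simultaneously, and their locations need not be specified in advance.

### 3.3 Estimation of a jump $p_x$

For a jump it is enough to detect whether $Y=x$. This remains possible at the critical order.

**Lemma 2.** *There are a compact Lebesgue-null set $S\subset[0,1]$ and a probability measure $\nu$ on $S$ such that $|(\mathcal F\nu)(t)|\le C(1+|t|)^{-1/2}$ and $\nu(S-y)=0$ for every $y\ne0$.*

Singular measures with this decay go back to Ivashev-Musatov (1957). The translation property holds for continuous measures on rationally independent sets, such as those of Rudin (1960). Lemma 2 obtains both properties at once.

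**Theorem 4.** *Let $0<\rho\le1/2$. For all sufficiently small $\varepsilon>0$, the error with distribution $(1-\varepsilon)\gamma+\varepsilon\nu$ has order $\rho$. Under this error, for every $F_Y\in\mathcal P$ and $x\in\mathbb R$, the estimator*
$$\hat p_x:=\frac1{\varepsilon n}\sum_{i=1}^n\chi_S(X_i-x)$$
*satisfies $\varepsilon n\hat p_x\sim\mathrm{Binomial}(n,\varepsilon p_x)$. It is therefore unbiased, with $MSE(\hat p_x)\le p_x/(\varepsilon n)$.*

The thresholds follow immediately from Theorems 1–4.

**Corollary 2.** *Let $0<x<y<L$ and $\rho>0$.*

*(a) For $\vartheta=F_Y(x)$ or $F_Y(x,y)$, an error of order $\rho$ with $\mathcal R_n(\vartheta;\mathcal P)\to0$ exists if and only if $\rho<1/2$. The same holds with either $\mathcal R_n(\vartheta;\mathcal P_L)\to0$ or $\mathcal R_n(\vartheta;\mathcal P_L)=O(1/n)$ as the requirement.*

*(b) An error of order $\rho$ with $\mathcal R_n(p_x;\mathcal P)=O(1/n)$ exists if and only if $\rho\le1/2$. The same holds with $\mathcal R_n(p_x;\mathcal P_L)\to0$ as the requirement.*

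## 4. Conclusion

Ordinary smoothness is compatible with distribution-free estimation of distribution functions and interval probabilities exactly when $\rho<1/2$, and of jumps exactly when $\rho\le1/2$. Outside these ranges, risk bounds that tend to zero, such as those of Mynbaev et al. (2026), must depend on $F_Y$. Inside them, the order of the error does not decide the matter.

The favorable errors are not proposed as models for data. They come from a random construction, and by Theorem 1 any further independent noise with a density destroys their advantage. We leave open whether some other ordinary-smooth error permits the rate $n^{-1/2}$ for $F_Y(x)$ without a support restriction.

## Appendix A. Mathematical proofs

We use three standard inequalities.

**(I1)** (McDiarmid, 1989.) If $W$ is a function of independent variables, and changing the $i$-th changes $W$ by at most $b_i$, then $P(|W-EW|>t)\le2\exp(-2t^2/\sum b_i^2)$.

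**(I2)** (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1.) For a class of sets, $E\sup_A|\mathbb G_n\chi_A|$ is bounded by a constant depending only on its Vapnik–Chervonenkis (VC) dimension.

**(I3)** (Ibid., a special case of Lemma 3.4.2.) Suppose every $g$ in a class satisfies $|g|\le M$ and $Eg^2\le\sigma^2$. Suppose that for $0<u\le\sigma$ the class is covered by $(A/u)^v$ sup-norm balls of radius $u$, where $A\ge e\sigma$. Then
$$E\sup_g|\mathbb G_ng|\le C_v\Big(\sigma\sqrt{\log(A/\sigma)}+Mn^{-1/2}\log(A/\sigma)\Big).$$

### A.1 Proofs for Section 2

**Theorem 1:** *Proof.* The constant $1/2$ has MSE at most $1/4$. For the converse, it suffices to find pairs of latent distributions at which the functional equals $0$ and $1$, while the distributions of $X$ are arbitrarily close in total variation. Indeed, the distributions of the sample are then arbitrarily close as well, and $\frac12(a^2+(1-a)^2)\ge\frac14$ for all $a$.

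Let $U$ be uniform on $(0,1)$ and $0<d<\min\{x,y-x\}$. If $Z$ has a density, use $Y=x\pm dU$ for (a), and $Y=x$ against $Y=x+d$ for (b). Let $d\to0$ and use continuity of translation in $L^1$.

Under the second hypothesis of (a), use $Y=x\pm de^{-NU}$. Let $\sigma_N$ be the difference of these two distributions and put $T:=e^N/d$. Then
$$|(\mathcal F\sigma_N)(t)|=\frac2N\Big|\int_{|t|/T}^{|t|d}\frac{\sin v}v\,dv\Big|\le\frac CN\min\Big\{1,\frac T{|t|}\Big\}.$$
Consequently, as $N\to\infty$,
$$\int|\mathcal F\sigma_N|^2|\Phi_Z|^2\le\frac C{N^2}\sum_{m\ge0}4^{-m}\int_0^{2^mT}|\Phi_Z|^2\longrightarrow0 .$$
By Plancherel's theorem, $\sigma_N\star F_Z$ has a density whose $L^2$ norm tends to zero. For each $A>0$ its total variation is therefore at most $\sqrt{2A}\,o(1)+2P(|Z|>A-L)$. Let $N\to\infty$ and then $A\to\infty$. $\square$

The proof of Lemma 1 requires a construction and three auxiliary lemmas. Constants never depend on the level $k$.

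**Scales.** Choose $\delta\in(0,1/10)$ with $\eta+3\delta<1/2$. Put $q:=(1+\delta)^{1/3}$ and $\beta:=q-1<\delta$, and choose $J\ge4$ with $q^{J-3}\ge1/\delta$. For $k\ge0$ let
$$m_k:=\lceil6q^k/\beta\rceil,\qquad s_k:=2^{-m_k},\qquad a_k:=s_{k+1},\qquad\ell_k:=s_{k+3}.$$
Then $s_{k+1}\le s_k/32$, and
$$a_k/s_k\asymp s_k^\beta,\qquad \ell_k/a_{k+1}\le Cs_k^\beta,\qquad\ell_k\asymp s_k^{1+\delta},\qquad s_{k+J}\le Cs_k^4 .\tag{3}$$
By the choice of $\delta$, the sequence $\kappa_k:=s_k^{1/2-2\delta}\ell_k^{-\eta}$ is summable.

**Measures.** A *$k$-block* is a half-open dyadic subinterval of $[0,1)$ of length $s_k$. For every $k$ and every $k$-block $B$, choose $c_B$ uniformly from $B\cap\ell_k\mathbb Z$, all choices being independent. Call $[c_B,c_B+\ell_k)$ the *slot* of $B$.

Let $\Lambda_j:=\{j,j+J,j+2J,\dots\}$. Given the slots, define $\nu_j$ by generating binary digits in order. For $k\in\Lambda_j$, the digits in positions $m_k+1,\dots,m_{k+3}$ are check digits: they are set so that the point lies in the slot of its $k$-block. All other digits are fair coin flips.

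For $k\in\Lambda_j$, call a $k$-block *live* if it lies in a slot at each earlier level of $\Lambda_j$. The number $N_k$ of live blocks is deterministic, and each has $\nu_j$-mass $1/N_k$. Let $\mu_k^-$ be uniform on the live blocks and $\mu_k^+$ uniform on their slots. Then $\mu_k^+=\mu_{k+J}^-$, and this measure agrees with $\nu_j$ on all $(k+J)$-blocks.

For any $k$ and $j'$, let $k'$ be the largest element of $\Lambda_{j'}$ below $k$. Under $\nu_{j'}$, the number of check digits among the first $m_k$ is at most
$$(m_{k'+3}-m_{k'})+m_{k'-J+3}\le2\delta m_k+2,$$
where terms belonging to nonexistent levels are omitted. Hence
$$\nu_{j'}(B)\le Cs_k^{1-2\delta}\quad\text{for every $k$-block $B$ and every $j'$}.\tag{4}$$

**Kernels.** Let $\varphi$ equal $1$ on $(-\infty,0]$, $-1$ at $1$, and $0$ on $[2,\infty)$, and be linear on $[0,1]$ and $[1,2]$. Put $\theta(u):=\int_0^1\varphi(u-v)dv$. Then $\theta=1$ on $(-\infty,0]$, $\theta=0$ on $[3,\infty)$, $\int|\theta'|\le3$, and $\int_0^\infty\theta=0$. Define
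$$\Psi_k(y):=\theta(y/a_{k+1})-\theta(y/a_k)=\int_0^3\chi_{(va_{k+1},\,va_k]}(y)\,\theta'(v)\,dv .\tag{5}$$
Thus $\Psi_k$ vanishes outside $(0,3a_k)$ and has integral zero. For every $y$,
$$\sum_{k\ge0}|\Psi_k(y)|\le3,\qquad\sum_{k\ge0}\Psi_k(y)=\chi(y)-\theta(y/a_0).\tag{6}$$

For $a$ a multiple of $\ell$, put $\theta_{a,\ell}(u):=(\ell/a)\sum_{m=1}^{a/\ell}\varphi((u-m\ell)/a)$. Its average over $[y,y+\ell]$ is $\theta(y/a)$. Therefore $\psi_k:=\theta_{a_{k+1},\ell_k}-\theta_{a_k,\ell_k}$ satisfies
$$\frac1{\ell_k}\int_0^{\ell_k}\psi_k(y+u)\,du=\Psi_k(y).\tag{7}$$
The function $\psi_k$ vanishes outside $(\ell_k,3a_k)$, has integral zero, is bounded by $2$, and has Lipschitz constant at most $4/a_{k+1}$.

The cutoff
$$w_k(u):=\frac{\min\{1,(\operatorname{dist}(u,s_k\mathbb Z)/a_k-3)_+\}}{1-7a_k/s_k}$$
is bounded by $2$ and has average one on each $k$-block. Set
$$g_k(u):=\sum_{B\text{ a live $k$-block}}\chi_B(u)\,w_k(u)\,\psi_k(u-c_B),\qquad G_j:=\sum_{k\in\Lambda_j}g_k .$$
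Each $g_k$ is bounded by $4$ and has Lipschitz constant at most $C/\ell_k$. It vanishes on the slots of level $k$, whereas all later terms of $G_j$ vanish off those slots. At most one term of $G_j$ is therefore nonzero at any point, so $|G_j|\le4$.

Let $E_k$ denote expectation over the slots of level $k$, with all other slots fixed.

**Lemma A.1.** *For all $u,y\in\mathbb R$, $E_k\,g_k(u)=0$ and $E_k\,T_{\mu_k^+}g_k(y)=\Psi_k(y)$.*

*Proof.* If $g$ is continuous, compactly supported, and linear between consecutive points of $\ell_k\mathbb Z$, then
$$\ell_k\sum_{c\in\ell_k\mathbb Z}g(u+c)=\int g\quad\text{for all }u.\tag{8}$$
This applies to $\psi_k$ and to $\chi_Bw_k$.

Let $u\in B$ with $w_k(u)\ne0$. Then $u$ is more than $3a_k$ from the ends of $B$, so every $c$ with $\psi_k(u-c)\ne0$ lies in $B$. By (8), $E_k\psi_k(u-c_B)=0$, which proves the first claim.

Next, $T_{\mu_k^+}g_k(y)$ is the average of $g_k(y+u+c_B)$ over live $B$ and $u\in[0,\ell_k)$. Condition on $c_B$. If $y+u+c_B\notin B$, the conditional mean is zero by the first claim. The remaining contribution is $\psi_k(y+u)\,E_k(\chi_Bw_k)(y+u+c_B)$. When the first factor is nonzero, $0<y+u<3a_k$, so every $c$ with $(\chi_Bw_k)(y+u+c)\neq0$ lies in $B$. The second factor then equals one by (8). Now apply (7). $\square$

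For $k\in\Lambda_j$, define the sets
$$I_k:=\{z:\operatorname{dist}(z,s_k\mathbb Z)\le7a_k\},$$
$$A_k^b(y):=\{z:|y+z-c_B|\le b\,a_k\text{ for some live $k$-block }B\not\ni z\}.$$

**Lemma A.2.** *For almost every choice of slots there is a constant $C$ such that, for all $j$, $k\in\Lambda_j$ and $j'\ne j$:*

*(a) $|\mathcal F(\mu_k^+-\mu_k^-)(t)|\le C\kappa_k|t|^{-\eta}$;*

*(b) $[T_{\nu_j}g_k-\Psi_k]_\eta+[T_{\nu_{j'}}g_k]_\eta\le C\kappa_k$;*

*(c) $\nu_j(I_k)+\sup_y\nu_j(A_k^5(y))\le Cs_k^\beta$.*

*Proof.* Suppose that changing one level-$k$ choice $c_B$ changes a variable $W$ by at most $M\pi_B$, where $\sum_B\pi_B\le C$ and $\pi_B\le Cs_k^{1-2\delta}$. By (I1), the inequality
$$|W-E_kW|\le Ms_k^{1/2-2\delta}\tag{9}$$
fails with probability at most $2\exp(-cs_k^{-2\delta})$. We apply this to $O(s_k^{-C})$ variables at level $k$. By the Borel–Cantelli lemma, almost surely all these inequalities hold for all large $k$. The finitely many other levels are absorbed in $C$.

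(a) The transform is the product of the characteristic function of the uniform distribution on $[0,\ell_k)$, which is at most $2(\ell_k|t|)^{-\eta}$ in modulus, and
$$P_k(t):=N_k^{-1}\sum_{B\text{ live}}\big(e^{\mathrm itc_B}-E_ke^{\mathrm itc_B}\big).$$
The function $P_k$ has period $2\pi/\ell_k$ and Lipschitz constant $2$. By (4), we may apply (9) to its real and imaginary parts on a grid of mesh $s_k$. This gives $\sup|P_k|\le Cs_k^{1/2-2\delta}$.

(b) Let $\mu$ be $\mu_k^+$ or $\nu_{j'}$. In either case, the $\mu$-masses of the $k$-blocks do not depend on the level-$k$ slots. For $y,y'\in s_k^4\mathbb Z\cap[-1,1]$ take
$$W:=\int\big(g_k(y+z)-g_k(y'+z)\big)\mu(dz).$$
The integrand is always bounded by $C(|y-y'|/\ell_k)^\eta$. Changing $c_B$ alters it only on $(B-y)\cup(B-y')$, and alters $\mu$ at most on $B$. Hence (9) applies with $M=C(|y-y'|/\ell_k)^\eta$ and with $\pi_B$ the total mass of the blocks meeting these three sets. The mean $E_kW$ is given by Lemma A.1. By (3), we also have $|T_{\nu_j}g_k-T_{\mu_k^+}g_k|\le Cs_k^4/\ell_k$.

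Let $R$ be either function in (b). It vanishes outside $[-1,1]$ and has Lipschitz constant $C/\ell_k$. Use the grid when $|y-y'|\ge s_k^4$ and the Lipschitz bound otherwise. For all $y,y'$ this yields
$$|R(y)-R(y')|\le C\kappa_k|y-y'|^\eta+C\min\{|y-y'|,s_k^4\}/\ell_k .$$
The last term is at most $C|y-y'|^\eta s_k^2/\ell_k\le C\kappa_k|y-y'|^\eta$.

(c) The mass $\nu_j(I_k)$ is at most the fraction of live $B$ with $\operatorname{dist}(c_B,s_k\mathbb Z)\le8a_k$. Let $y_0$ be a point of $a_k\mathbb Z$ nearest to $y$. Then $\nu_j(A_k^5(y))$ is at most the fraction of live $B'$ such that $|y_0+c_{B'}-c_B|\le7a_k$ for some live $B\ne B'$. This fraction is zero unless $|y_0|\le2$.

An interval of length $14a_k$ meets at most two blocks. Each fraction therefore has mean at most $Ca_k/s_k$, and changes by at most $5/N_k$ when one live slot is moved. Apply (9), and note that $1/2-2\delta>\beta$. $\square$

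From now on, fix slots for which Lemma A.2 holds.

**Lemma A.3.** *Let $A:=\bigcup_{k\in\Lambda_j}(a_{k+1},a_k]$ and $v>0$. The VC dimension of the translates of $vA$ is bounded by an absolute constant.*

*Proof.* By scaling, take $v=1$. Every interval $[u,2u]$ contains at most one $a_k$, so $\chi_A$ is monotone on it. Fix $y_1\le\dots\le y_n$. We count the patterns $(\chi_A(y_i-x))_{i\le n}$.

Apart from the zero pattern, we may assume that there is a first index $i_1$ with $u:=y_{i_1}-x>0$. Earlier entries vanish. Put $t_i:=y_i-y_{i_1}$, and let $i_2$ be the first index with $t_{i_2}\ge u$, or $n+1$ if there is none. Fix $(i_1,i_2)$.

For $i_1\le i<i_2$, the points $t_i+u$ lie in $[u,2u]$. These entries form a monotone sequence, which leaves at most $2n$ possibilities. For $i\ge i_2$, we have $t_i+u\in[t_i,2t_i]$, so each entry is monotone in $u\in(0,t_{i_2}]$. This leaves at most $n+1$ possibilities. There are thus $O(n^4)$ patterns in total, which is less than $2^n$ once $n$ exceeds an absolute constant. $\square$

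**Lemma 1:** *Proof.* (a) The measure $\mu_j^-$ is uniform on $[0,1)$, and $\mu_k^+\to\nu_j$ weakly along $\Lambda_j$. Sum Lemma A.2(a) over $k\in\Lambda_j$.

(b) By dominated convergence and (6), for every $y$,
$$f(y)=\theta(y/a_0)-\sum_j\sum_{k\in\Lambda_j}(T_{\nu_j}g_k-\Psi_k)(y),\qquad T_{\nu_{j'}}G_j(y)=\sum_{k\in\Lambda_j}T_{\nu_{j'}}g_k(y).$$
Sum Lemma A.2(b). Boundedness follows from $|G_j|\le4$.

(c) All levels in this part belong to $\Lambda_j$. Put $e_k(y,z):=g_k(y+z)-\Psi_k(y)$, so that
$$G_j(y+z)=\sum_k\Psi_k(y)+\sum_ke_k(y,z),\qquad\sum_k|e_k|\le7 .$$
By (5), the first sum equals $\int_0^3\chi_{vA}(y)\theta'(v)dv$. By Lemma A.3 and (I2), it contributes at most $C$ to the expected supremum.

To treat the second sum, let $B_k(z)$ be the $k$-block containing $z$. Almost every $z$ under $\nu_j$ lies in the slot of a live block at every level. For such $z$, if $z\notin I_k$, we have two facts.

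(i) *If $y+z\in B_k(z)$, then $|e_k(y,z)|\le Cs_k^\beta$.* Indeed, both terms of $e_k$ vanish unless $0<y<3a_k$. In that case $w_k(y+z)=(1-7a_k/s_k)^{-1}$, and the bound follows from (7), the Lipschitz bound on $\psi_k$, and (3).

(ii) *If $y+z\notin B_k(z)$ and $z\notin A_k^3(y)$, then $e_{k'}(y,z)=0$ for all $k'\ge k$.* Indeed, $|y|>7a_k$, so $\Psi_{k'}(y)=0$. Moreover, $g_{k'}(y+z)\ne0$ would place $y+z$ in a live $k$-block $B$ within $3a_k$ of $c_B$.

Let $k_0$ be the first level with $s_{k_0}^\beta\le n^{-4}$.

*Levels $k<k_0$.* By (i), (ii) and Lemma A.2(c), $Ee_k(y,\zeta)^2\le Cs_k^\beta$ uniformly in $y$. Also, $e_k$ has Lipschitz constant $C/\ell_k$ in $y$. By (I3), these levels contribute at most
$$C\sum_{k<k_0}\big(s_k^{\beta/2}\sqrt{m_k}+m_k/\sqrt n\big)\le C .$$
Here we used that $m_k$ grows geometrically and that $m_k\le C\log n$ for $k<k_0$.

*Levels $k\ge k_0$.* Their contribution is at most $2n^{-1/2}E\Sigma$, where
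$$\Sigma:=\sup_{x\in[0,L]}\sum_{i=1}^n\sum_{k\ge k_0}|e_k(Y_i-x,\zeta_i)|\le7n .$$
Choose an integer $M$ with $3\beta M/4\ge1+2\beta$. Condition on the $Y_i$, and consider the event that, for all $k\ge k_0$:

1. $\zeta_i\notin I_k$ for all $i$;
2. $\zeta_i\notin A_k^5(Y_i-Y_{i'})$ for all $i,i'$;
3. for every $x\in a_k\mathbb Z\cap[0,L]$, fewer than $M$ indices satisfy $\zeta_i\in A_k^5(Y_i-x)$.

By Lemma A.2(c), the first two conditions fail with probability at most $Cn^2s_{k_0}^\beta\le Cn^{-2}$. Since $n\le s_k^{-\beta/4}$, the third fails with probability at most
$$C\sum_{k\ge k_0}s_k^{-1-\beta}(ns_k^\beta)^M\le C\sum_{k\ge k_0}s_k^\beta\le Cn^{-4}.$$
It therefore suffices to prove that $\Sigma\le C$ on this event.

Fix $x\in[0,L]$. Let $k(i)$ be the first level $k\ge k_0$ at which $Y_i-x+\zeta_i\notin B_k(\zeta_i)$, or $\infty$ if there is none. By (i), the levels below $k(i)$ contribute at most $Cn^{-4}$ for each $i$. Call $i$ *misread* if $k(i)<\infty$ and $\zeta_i\in A^3_{k(i)}(Y_i-x)$. By (ii), the remaining levels contribute nothing unless $i$ is misread, and then they contribute at most $7$.

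By condition 3, applied at a grid point within $a_k$ of $x$, fewer than $M$ misread indices share any given value $k(i)=k$. Let $i'$ be a misread index with $k(i')$ maximal. Suppose a misread $i$ had $k(i)\le k(i')-2J$. By the definition of $k(i')$,
$$|Y_{i'}-x|<s_{k(i')-J}\le a_{k(i)} .$$
Then $\zeta_i\in A^5_{k(i)}(Y_i-Y_{i'})$, contradicting condition 2. Misread indices thus occupy at most two levels, so there are fewer than $2M$ of them. Hence $\Sigma\le14M+C$. $\square$

### A.2 Proofs for Sections 3.1 and 3.2

**Theorem 2:** *Proof.* Since $f$ is bounded and $\eta$-Hölder with $\eta>\rho$, the function $Df$ is bounded. For $0<h\le1$,
$$|Df(u+h)-Df(u)|\le Ch^\eta+C\int_0^\infty\min\{v,h\}^\eta v^{-1-\rho}dv\le Ch^{\eta-\rho}.\tag{10}$$

We claim that $T_\gamma Df=f$. The identity
$$\int_0^\infty(e^{-v}-e^{-zv})v^{-1-\rho}dv=\frac{\Gamma(1-\rho)}{\rho}(z^\rho-1),\qquad z=1-\mathrm it,$$
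shows that $D$ multiplies $e^{\mathrm itu}$ by $1/\Phi_\gamma(t)$. So the claim holds for trigonometric polynomials. Extend $f|_{[-m,m]}$ periodically by reflection and take Fejér means. This gives trigonometric polynomials converging pointwise to $f$, with bounded sup norms and $\eta$-Hölder seminorms. The claim follows by dominated convergence.

If $Y\in[0,L]$, then $X\ge0$ exactly when the Gamma component of (1) is selected, and $X+d_j\in[0,L+1)$ exactly when component $j$ is selected. Let $\xi_\gamma$ and $\xi_j$ be the indicators of these selections. Then
$$K(X,x)=\frac{\xi_\gamma}{1-\varepsilon}Df(Y-x+Z_0)+\frac J\varepsilon\sum_j\xi_j\,G_j(Y-x+\zeta_j).$$
Hence
$$E[K(X,x)\mid Y]=\Big(f+\sum_jT_{\nu_j}G_j\Big)(Y-x)=\chi(Y-x),$$
which proves unbiasedness.

Put $\Delta_n:=\sqrt n\sup_x|\widehat F_Y(x)-F_Y(x)|$. Apply (10) and (I3) to the first term of $K(X,x)$, and Lemma 1(c) to the others. This gives $E\Delta_n\le C$. Since $K$ is bounded, (I1) yields $P(\Delta_n>t)\le2e^{-ct^2}$ for $t\ge2C$. After decreasing $c$, the inequality is trivial for $t<2C$. $\square$

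**Theorem 3:** *Proof.* (a) By (1),
$$T_ZG(y)=(1-\varepsilon)T_\gamma G(y)+\sum_{j,j'}T_{\nu_{j'}}G_j(y+d_j-d_{j'}).$$
The Gamma density decreases on $(0,\infty)$, so its $L^1$ distance from its translate by $u>0$ is $2\gamma([0,u])\le Cu^\rho$. Hence $T_\gamma G$ is $\rho$-Hölder. By Lemma 1(b), $f_1:=\chi-T_ZG$ is bounded and $\rho$-Hölder.

Since $E|Z|<\infty$, the function $\Phi_Z$ is Lipschitz, and the integrand defining $K_h(u)$ is bounded by $C_h(1+|u|)$. Fubini's theorem gives
$$T_ZK_h(y)=\frac12-\frac1\pi\int_0^\infty\frac{\sin(ty)}tH(ht)\,dt=(\chi\star W_h)(y).$$
It follows that
$$T_Z(K_h+G-G\star W_h)=\chi-(f_1-f_1\star W_h).$$
As $\int W_h=1$ and $\int|u|^\rho|W_h(u)|du\le Ch^\rho$, the bias is at most $Ch^\rho$.

For the variance, $G-G\star W_h$ is bounded uniformly in $h$. So is the part of $K_h$ with $t\le1$, because $H(ht)/\Phi_Z(t)=1+O(t)$ there and the sine integral is bounded. Since $|\Phi_X|\le|\Phi_Z|$, the remaining part has second moment at most
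$$C\int_0^{1/h}\!\!\int_0^{1/h}(st)^{\rho-1}|s-t|^{-\rho}\,ds\,dt\le Ch^{-\rho}.$$

(b) By translation, take $x=0$. Let $\omega$ be a real Schwartz function with $\int_{-\infty}^0\omega=1$ and with $\mathcal F\omega$ supported in $\{1\le|t|\le2\}$. For $h\le1$ put $\omega_h:=h^{-1}\omega(\cdot/h)$ and
$$\sigma_h:=\mathcal F^{-1}\big[\mathcal F\omega_h/(1+r)\big].$$
This is a real Schwartz function with integral zero. By (2), $\sigma_h\star F_Z=(1-\varepsilon)\,\omega_h\star\gamma$.

Each $\nu_j$ has compact support, so $(\mathcal F\nu_j)'$ is the convolution of $\mathcal F\nu_j$ with a Schwartz function. It therefore has the same decay, and $|r'(t)|\le C(1+|t|)^{\rho-\eta}$. Thus $m:=\mathcal F(\sigma_h-\omega_h)$ is supported in $\{1\le h|t|\le2\}$ and satisfies $|m|+|m'|\le Ch^{\eta-\rho}$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\|\sigma_h\|_1\le C(1+\|m\|_2+\|m'\|_2)\le Ch^{-\rho-\tau}.$$
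By Fourier inversion,
$$\sup_u\Big|\int_{-\infty}^u(\sigma_h-\omega_h)\Big|\le\int\frac{|m(t)|}{|t|}dt\le Ch^{\eta-\rho}.\tag{11}$$

Take $\lambda:=c_0h^{\rho+\tau}$, with $c_0$ so small that $\lambda\|\sigma_h\|_1\le1$. Let $Q_h$ be the Cauchy density with scale $h$, and consider the two latent densities
$$f_\pm:=\lambda\max\{\pm\sigma_h,0\}+\big(1-\lambda\|\sigma_h\|_1/2\big)Q_h .$$
By (11), their values of $F_Y(0)$ differ by $\lambda(1+o(1))$ as $h\to0$.

The corresponding densities of $X$ differ by $\lambda(1-\varepsilon)\,\omega_h\star\gamma$. Both are at least
$$\tfrac{1-\varepsilon}2(Q_h\star\gamma)(u)\ge c\,h^{\rho-1}(1+u^2/h^2)^{-1},$$
as is seen by restricting $\gamma$ to $[0,h]$. The function $v\mapsto h^{1-\rho}(\omega_h\star\gamma)(hv)$ has Fourier transform $(\mathcal F\omega)(t)(h-\mathrm it)^{-\rho}$. This transform has fixed compact support and is bounded in $C^2$ uniformly in $h$. Hence
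$$|(\omega_h\star\gamma)(u)|\le Ch^{\rho-1}(1+u^2/h^2)^{-1}.$$

The chi-square divergence between the two distributions of $X$ is therefore at most $C\lambda^2h^\rho\le Ch^{3\rho+2\tau}$. With $h=n^{-1/(3\rho+2\tau)}$, the divergence between the distributions of the sample stays bounded. The two-point bound (Tsybakov, 2009, Theorem 2.2) then shows that the minimax MSE is at least $c\lambda^2$, as claimed. $\square$

**Corollary 1:** *Proof.* Since $F_Y(x)=\inf_{u\in\mathbb Q,\,u>x}F_Y(u)$, we have $\sup|\widetilde F_Y-F_Y|\le\sup|\widehat F_Y-F_Y|$. The same bound passes to left limits, so Theorem 2 gives the first claim.

The upper bound over $\mathcal P$ follows by differencing $\widehat F_{Y,h}$. For the lower bound, take $x=0<y$. Since $\int_0^y\omega_h\to-1$, (11) shows that the values of $F_Y(0,y)$ under $f_\pm$ also differ by $\lambda(1+o(1))$. $\square$

### A.3 Proofs for Section 3.3

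**Lemma 2:** *Proof.* We construct sets $[0,1]=S_0\supset S_1\supset\cdots$, where $S_k$ is a finite union of closed dyadic intervals of total length $2^{-k}$. Let $\mu_k$ be uniform on $S_k$, and put $\alpha_k(y):=\mu_k(S_k-y)$.

Given $S_{k-1}$, choose a large integer $u_k$ such that $2^{-u_k}<1/k$ and $S_{k-1}$ is a union of dyadic intervals of length $2^{-u_k}$. For $m=u_k,u_k+1,\dots$, cut $\lfloor16^{-k}2^m/m\rfloor$ dyadic cells of length $2^{-m}$ from what remains of $S_{k-1}$, or all remaining cells if there are fewer. By the growth of the harmonic series, this ends at some $m=v_k\le C_ku_k$. Independently for each cell, keep its left or right half with equal probability. The kept halves form $S_k$.

We show that two properties hold with probability tending to one as $u_k\to\infty$.

*Fourier decay.* On each cell $Q$, the density of $\mu_k-\mu_{k-1}$ is $\pm2^{k-1}$ times the Haar function of $Q$, which takes the values $1$ and $-1$. If $|Q|=2^{-m}$, the transform of this Haar function is at most $\min\{4^{-m}|t|,4/|t|\}$ in modulus. Let
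$$P_m(t):=\sum_{|Q|=2^{-m}}\pm e^{\mathrm it\min Q}.$$
This sum has at most $16^{-k}2^m/m$ terms, period $2\pi2^m$, and Lipschitz constant at most $16^{-k}2^m$. Apply (I1) on a grid of mesh $2^{-m}$. It follows that $\sup|P_m|\le11\cdot4^{-k}2^{m/2}$, except with probability at most $C4^me^{-25m}$. When this holds for all $m\ge u_k$,
$$|\mathcal F(\mu_k-\mu_{k-1})(t)|\le C2^{-k}\sum_m2^{m/2}\min\{4^{-m}|t|,4/|t|\}\le C2^{-k}|t|^{-1/2},\tag{12}$$
with an absolute constant $C$.

*Overlap of translates.* If $|y|\ge1/k$, then $z$ and $z+y$ never lie in the same cell. Hence $E\alpha_k(y)=\alpha_{k-1}(y)/2$. Changing the choice in $Q$ changes $\alpha_k(y)$ by at most $2^{k+1}|Q|$, and $\sum|Q|^2\le2^{-u_k}$. By (I1), a deviation larger than $1/k$ has probability at most $2\exp(-c_k2^{u_k})$.

The function $\alpha_k-\alpha_{k-1}/2$ vanishes outside $[-1,1]$ and has Lipschitz constant at most $C_k2^{v_k}\le C_k2^{C_ku_k}$. A union bound over a grid therefore gives, with probability tending to one,
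$$\alpha_k(y)\le\tfrac12\alpha_{k-1}(y)+2/k\qquad\text{for all }|y|\ge1/k .\tag{13}$$

At each stage, fix a realization satisfying (12) and (13), taking $u_{k+1}$ so large that $2^{v_k+k+2-u_{k+1}}\le1/k$. All later measures agree with $\mu_k$ on dyadic intervals of length $2^{-u_{k+1}}$. Hence $\mu_k$ converges weakly to a probability measure $\nu$ on the compact null set $S:=\bigcap_kS_k$. Summing (12) gives the stated decay.

In particular, $\nu$ has no atoms, so it also agrees with $\mu_k$ on those dyadic intervals. Each of them has mass at most $2^{k-u_{k+1}}$, and $S_k-y$ has at most $2^{v_k+1}$ boundary points. Thus
$$\nu(S-y)\le\nu(S_k-y)\le\alpha_k(y)+1/k .$$
By (13), the right-hand side tends to zero for every $y\ne0$. $\square$

**Theorem 4:** *Proof.* Since $\rho\le1/2$, Lemma 2 shows that $\mathcal F\nu/\Phi_\gamma$ is bounded. For small $\varepsilon$ we therefore have $|\Phi_Z/\Phi_\gamma-1|\le1/2$, which gives Assumption 1. The Gamma distribution assigns zero mass to every translate of $S$. Hence
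$$P(X-x\in S\mid Y=y)=\varepsilon\,\nu(S-(y-x))=\varepsilon\,\chi_{\{x\}}(y).$$
The variables $\chi_S(X_i-x)$ are thus independent Bernoulli variables with mean $\varepsilon p_x$. $\square$
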